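# The Price of Coarsening in Online Stochastic Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Online matching becomes easier when the offline nodes come in large groups of near-substitutes. Zilberstein et al. (2026) showed that if these nodes form clusters of size $b$ whose weights agree up to relative error $\delta$, then one can lose at most a $2\delta+O(\sqrt{\log b/b})$ fraction of the hindsight optimum. We show that, for small $\delta$, large $b$ and long horizons, the optimal loss is $\max\{\delta,\ \delta/2+\kappa/\sqrt b\}$ to first order, with $\kappa$ between $0.167$ and $0.19$. In particular, it is exactly $(1+o(1))\delta$ once $\delta\ge 0.38/\sqrt b$. Moreover, a polynomial-time algorithm that never computes a clustering attains this bound with $\kappa=0.314$, for all valid clusterings simultaneously. Its discrete-time version improves the earlier guarantee at every finite horizon, including under stochastic rewards.

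## 1 Introduction

In online stochastic matching, requests drawn from a known distribution arrive over time, and each must be assigned to a resource or discarded on the spot. The model describes the sale of advertising impressions and the allocation of donor organs. With arbitrary edge weights, uncertainty is costly: no policy can guarantee $70.2\%$ of the hindsight optimum (Afshinmehr and Ashuri, 2026; Feldman and Molina, 2026).

Real instances can be more forgiving. Zilberstein et al. (2026) observed that heart transplant candidates fall into large groups with similar benefits. They proposed to *coarsen* the instance by merging each group into one node of capacity $b$. Their main theorem gives a competitive ratio of

$$
\alpha(b)(1-2\delta),\qquad \alpha(b)=\sup_{\epsilon>0}\left(1-b^{-1/2+\epsilon}-e^{-b^{2\epsilon}/3}\right),
$$

where $\delta$ is the relative error within a cluster.

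This result leaves two questions. The first is how much of the *loss*, meaning one minus the competitive ratio, is necessary. The second is computational. Their algorithm must search for a good clustering, a step that they carry out heuristically because capacitated clustering is NP-hard.

### 1.1 Our contributions

We determine the optimal first-order loss exactly when $\delta\ge0.38/\sqrt b$, and within a factor of $1.14$ otherwise. The table shows the bounds for Poisson arrivals, omitting factors of $1+o(1)$ as $\delta\to0$ and $b\to\infty$.

| Result | Needs a clustering | Loss |
|---|---|---|
| Zilberstein et al. (2026) | yes | $2\delta+\Theta(\sqrt{\log b/b})$ |
| Their reduction, with a tight analysis of LP rounding | yes | $2\delta+0.399/\sqrt b$ |
| **Theorem 3** | **no** | $\max\{\delta,\ \delta/2+0.314/\sqrt b\}$ |
| **Theorem 5** | yes | $\max\{\delta,\ \delta/2+0.19/\sqrt b\}$ |
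| **Theorem 7** (lower bound for every algorithm) | | $\max\{\delta,\ \delta/2+0.167/\sqrt b\}$ |

The two sources of loss therefore do not simply add. Past a threshold, larger clusters bring no first-order gain. Below it, the cluster error costs a quarter of what the earlier bound charges. Theorem 3 also shows that coarsening can be confined to the analysis: its algorithm knows neither the clusters nor $b$ and $\delta$, yet is first-order optimal when $\delta\ge0.63/\sqrt b$.

With exactly $T$ arrivals, our guarantees in the table incur an additional loss of at most $1/\sqrt T$. We complement them with a nonasymptotic bound (Theorem 4) that has no such term, needs no clustering and allows stochastic rewards.

The main technical idea is to split the value of an instance, by LP duality, into the *prices* of the clusters and the *surplus* of the arrivals. The surplus loses a $\delta$ fraction and is insensitive to fluctuations in demand. The prices are sensitive to these fluctuations, but lose only a $\delta/2$ fraction to the cluster error. The worst instance puts all its value into one of the two parts, which explains the maximum.

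## 2 Related work

**Matching with capacities.** The factor $\alpha(b)$ comes from the $b$-matching analysis of Brubach et al. (2016). Alaei et al. (2012) obtain $1-1/\sqrt{b+3}$ even for non-identical arrivals. For i.i.d. arrivals, a tight analysis of LP rounding gives $1-e^{-b}b^b/b!\approx1-1/\sqrt{2\pi b}$, the correlation gap of a uniform matroid (Yan, 2011). This is the best previous large-capacity bound we know, and it is optimal relative to the LP. We surpass it even at $\delta=0$ by comparing with the hindsight optimum itself.

**Online stochastic matching.** Dütting et al. (2026) settled the unweighted problem through an exact formula for the hindsight optimum, which we use (Theorem 2). Building on it, Afshinmehr and Ashuri (2026) and Feldman and Molina (2026) placed the optimal edge-weighted ratio between $0.700$ and $0.702$.

Our algorithms follow the template of Feldman and Molina: re-solve a transportation problem, and set nodes aside so that they leave at prescribed rates. The rate in our first algorithm is the continuous-time analogue of the Fair-Bias rule of Gupta et al. (2019). Lemma 9(b) is a variant of a monotonicity lemma in both edge-weighted papers. What we add is the analysis on clusterable instances, the rate control of Section 3.3, and the lower bounds.

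Our hard instances borrow the rare, valuable arrivals of Huang et al. (2022) and the list-length distribution of Chierichetti et al. (2025). One step extends to capacities the kind of random-graph calculation made by Mastin and Jaillet (2013).

## 3 Online stochastic matching on clusterable instances

This section presents the algorithms and their guarantees. All proofs are in Appendix A.

### 3.1 Linear programming formulation

Let $U$ be the offline nodes and $V$ a finite set of online types. Type $v$ has rate $r_v>0$ and weights $w_{uv}\ge0$, with zero representing a missing edge.

In the *Poisson model*, our default, the types arrive as independent Poisson processes on $[0,1]$. In the *$T$-round model*, $\sum_v r_v=T$, and each round independently brings type $v$ with probability $r_v/T$. We write $\mathrm{OPT}$ for the maximum weight of a matching in hindsight.

The structural condition is that of Zilberstein et al. (2026).

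**Assumption 1** ($(b,\delta)$-clusterability). The set $U$ can be partitioned into clusters $C$ of sizes $n_C\ge b$, with representative weights $\bar w_{Cv}$, such that

$$
(1-\delta)\bar w_{Cv}\le w_{uv}\le(1+\delta)\bar w_{Cv}\qquad\text{for all }u\in C,\ v\in V.
$$

Here $\delta\in[0,1)$.

For capacities $c\in\mathbb R_+^U$, define

$$
F(c)=\max\Big\{\sum_{u,v}w_{uv}y_{uv}\ :\ y\ge0,\quad \sum_v y_{uv}\le c_u\ \ \forall u,\quad \sum_u y_{uv}\le r_v\ \ \forall v\Big\}.\tag{1}
$$

Let $y(c)$ be the lexicographically largest optimal solution.

**Theorem 2** (Dütting et al., 2026, Theorem H.1). *In the Poisson model, $\mathbb E[\mathrm{OPT}]=\mathbb E[F(Z)]$, where the $Z_u$ are independent exponential variables of mean one.*

We use the shorthand

$$
L_\kappa(b,\delta)=\max\Big\{\delta,\ \frac\delta2+\frac\kappa{\sqrt b}\Big\}.
$$

Throughout, $o(1)$ denotes a quantity that vanishes as $\delta+1/b\to0$, uniformly over instances.

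### 3.2 Matching without computing the clusters

Our first algorithm spreads the use of each node evenly over the remaining time.

> **Algorithm 1: Oblivious stochastic matching (OSM)**
>
> Start with the available set $S=U$. At each time $t\in[0,1)$:
> 1. Set $c_u(t)=1/(1-t)$ for $u\in S$, and $c_u(t)=0$ otherwise. Let $y=y(c(t))$.
> 2. If type $v$ arrives, match it to $u$ with probability $y_{uv}/r_v$ and remove $u$ from $S$. Discard the arrival with the remaining probability.
> 3. *Retire* each $u\in S$, removing it without a match, at rate $c_u(t)-\sum_v y_{uv}$.

Each available node leaves at rate exactly $c_u(t)$, whatever the LP solution is. The expected reward is

$$
\mathbb E[\mathsf{ALG}]=\int_0^1\mathbb E[F(c(t))]\,dt.\tag{2}
$$

Step 3 can be implemented by thinning a clock of rate $c_u(t)$. This clock rings at most once in expectation while $u$ is available. Thus the expected number of evaluations of $y(\cdot)$ is at most $|U|+\sum_v r_v$.

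**Theorem 3.** *On every $(b,\delta)$-clusterable instance, OSM satisfies*

$$
\frac{\mathbb E[\mathsf{ALG}]}{\mathbb E[\mathrm{OPT}]}\ge1-(1+o(1))L_\kappa(b,\delta),\qquad \kappa=\sqrt{\pi/32}<0.314.
$$

**Finite horizons and stochastic rewards.** Zilberstein et al. work with $T$ rounds and let an attempted match succeed with a probability $p_{uv}$ that is constant over each cluster. For that model, replace $y_{uv}$ by $p_{uv}y_{uv}$ in the objective and the capacity constraints of (1). Then $F(\mathbf 1)$ is the standard LP upper bound on their benchmark.

With $j$ rounds left, including the current one, the discrete version of OSM gives each available node capacity $T/j$ and attempts matches as in Step 2. Node $u$ is then matched successfully with some probability $q_u\le1/j$. If $j\ge2$, each remaining node is afterwards retired independently with probability $1-(1-1/j)/(1-q_u)$.

**Theorem 4.** *For every $T$ and every $(b,\delta)$-clusterable instance with stochastic rewards, discrete OSM satisfies*

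$$
\frac{\mathbb E[\mathsf{ALG}]}{F(\mathbf 1)}\ge\frac{1-\delta}{1+\delta}\Big(1-\frac{\pi}{2\sqrt b}\Big)+\frac\delta{1+\delta}.
$$

*The right-hand side exceeds $\alpha(b)(1-2\delta)$ whenever $\alpha(b)>0$.*

### 3.3 Making use of a given clustering

When the clusters are known, we can correct deviations from their schedules earlier. Put $\tau=10^{-6}$, and let $\sigma$ solve

$$
\sigma'(t)=\frac1{2\sigma(t)}-1,\qquad \sigma(0)=0.01.
$$

This function is increasing and stays below $1/2$.

> **Algorithm 2: Feedback stochastic matching (FSM)**
>
> Run Algorithm 1 with Step 1 using the following capacities. Consider a cluster of size $n$ with $k$ available nodes.
> 1. If $k=0$, set $\lambda=0$.
> 2. Otherwise, if $t<1-\tau$, let $\lambda$ be the projection of $n+\dfrac{k-n(1-t)}{\sigma(t)}$ onto $[0,2n]$.
> 3. Otherwise, set $\lambda=k/(1-t)$.
>
> Give each available node of the cluster capacity $\lambda/k$.

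**Theorem 5.** *Given a clustering that satisfies Assumption 1, FSM satisfies*

$$
\frac{\mathbb E[\mathsf{ALG}]}{\mathbb E[\mathrm{OPT}]}\ge1-(1+o(1))L_{0.19}(b,\delta).
$$

**Remark 6.** Theorems 3 and 5 carry over to the $T$-round model with an additional loss of at most $1/\sqrt T$. This is of lower order whenever $T/b\to\infty$. The lower bounds of the next section also hold in that model as $T\to\infty$.

## 4 Limits of coarsening

Both branches of the maximum are necessary, even for algorithms that know the clustering and have unlimited computation.

**Theorem 7.** *Let $\mathrm{CR}(b,\delta)$ be the best competitive ratio achievable on all $(b,\delta)$-clusterable instances.*

1. *For all $b$ and $\delta$, we have $\mathrm{CR}(b,\delta)\le1-\delta/(1+3\delta)$.*
2. *We also have $\mathrm{CR}(b,\delta)\le1-(1-o(1))\big(\delta/2+0.167/\sqrt b\big)$.*

In the first instance, rare arrivals carry most of the value, and each prefers one particular node. In the second, all positive weights are nearly equal, and the difficulty is to fill the clusters while respecting preferences within them. Combining Theorems 5 and 7 gives our characterization.

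**Corollary 8.** *We have*

$$
(1-o(1))L_{0.167}(b,\delta)\le1-\mathrm{CR}(b,\delta)\le(1+o(1))L_{0.19}(b,\delta).
$$

*If $\delta\ge0.38/\sqrt b$, then $\mathrm{CR}(b,\delta)=1-(1+o(1))\delta$. If $\delta\ge0.63/\sqrt b$, then OSM attains this ratio.*

## 5 Conclusions

We identified how cluster size and cluster error jointly limit online matching, and showed that an efficient algorithm can benefit from the best clustering without finding it.

Two questions remain open. We have not determined the exact coefficient of $1/\sqrt b$. Also, when $T=O(b)$ or failed matches may be retried by the benchmark, we obtain the improvement of Theorem 4, but not the sharper constants of Theorems 3 and 5.

## Impact statement

This work is theoretical, and we have not tested the algorithms on transplant data. Retiring nodes is a device for keeping the available set tractable, and it is not a proposal to remove patients from a waitlist. Retired nodes can still be offered discarded arrivals without harming any guarantee. Our objective does not account for fairness or changes in a patient's condition.

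## Appendix A. Omitted proofs

We write $x(A)=\sum_{i\in A}x_i$, and use $\vee$ and $\wedge$ for coordinatewise maximum and minimum. We set

$$
\theta=\frac{1-\delta}{1+\delta},\qquad \ell(s)=1-s+s\ln s.
$$

The function $\ell$ decreases from $1$ to $0$ on $[0,1]$, and its integral is $1/4$.

### A.1 Properties of the linear program

We start with two facts about (1). The first is standard; see also Afshinmehr and Ashuri (2026, Lemma 2.3).

**Lemma 9.**

*(a) $F$ is nondecreasing, concave and Lipschitz. It has diminishing returns: for $d\ge0$, the difference $F(c+d)-F(c)$ is nonincreasing in $c$.*

*(b) If $c'$ is obtained from $c$ by transferring capacity from $u'$ to $u$, then $y_{uv}(c')\ge y_{uv}(c)$ for every $v$.*

*Proof.* (a) By duality,

$$
F(c)=\min_{\rho\ge0}\Big(c\cdot\rho+\sum_v r_v\max_u(w_{uv}-\rho_u)^+\Big),
$$

and no price needs to exceed the largest weight. This gives the first sentence.

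Let $\rho,\rho'$ be optimal for $c,c'$. Use $\rho\wedge\rho'$ for $c\vee c'$, and $\rho\vee\rho'$ for $c\wedge c'$. The sum of the linear terms does not increase, by rearrangement. For each $v$, the maximum at $\rho\wedge\rho'$ is the larger of the two original maxima, and the maximum at $\rho\vee\rho'$ is at most the smaller. Hence $F(c\vee c')+F(c\wedge c')\le F(c)+F(c')$. Together with concavity in each coordinate, this gives diminishing returns.

(b) Add a dummy type of rate $c(U)=c'(U)$ and a dummy node of capacity $r(V)$. Join each by zero-weight edges to the entire opposite side. Every feasible solution extends uniquely to one with all constraints tight.

Consider the extended difference $y(c')-y(c)$. Orient its positive entries from types to nodes and its negative entries from nodes to types. This is a flow from $u'$ to $u$, so it decomposes into simple $u'$–$u$ paths and directed cycles.

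Suppose a cycle $\omega$ occurs. Then $y(c)+\omega$ is feasible for $c$, and $y(c')-\omega$ is feasible for $c'$. Every cycle contains an original edge, so one of these changes improves the objective, or preserves it and improves the tie-breaking order. This is a contradiction. Only paths remain, and none of them leaves $u$. ∎

### A.2 Comparing with the hindsight optimum

Fix a clustering satisfying Assumption 1. For a vector $a$ indexed by clusters, let $\bar F(a)$ be the version of (1) with one node per cluster, weights $\bar w$ and capacities $a$. Put $\mathbf n=(n_C)_C$ and $W=\bar F(\mathbf n)$.

Fix $\eta\in(0,1/4)$, and let $(\rho_C,g_v)\ge0$ be an optimal dual solution for $\bar F((1-2\eta)\mathbf n)$. Define the total price $P=\sum_C n_C\rho_C$ and the total surplus $G=\sum_v r_vg_v$. Then

$$
\bar w_{Cv}\le\rho_C+g_v,\qquad (1-2\eta)P+G=\bar F((1-2\eta)\mathbf n)\le W.\tag{3}
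$$

With $Z$ as in Theorem 2, let $\Gamma_C=Z(C)$ and $D_u=Z_u/\Gamma_C$ for $u\in C$. The $\Gamma_C$ are independent gamma variables with mean and variance $n_C$, and $D$ is independent of $\Gamma$. Define

$$
(a\circ D)_u=a_CD_u\quad(u\in C),\qquad H(a)=\mathbb E[F(a\circ D)].
$$

The function $H$ inherits the properties in Lemma 9(a). Aggregating flows, or splitting them in proportion to $D$, gives the first statement below. Theorem 2 gives the second.

$$
(1-\delta)\bar F\le H\le(1+\delta)\bar F,\qquad \mathbb E[\mathrm{OPT}]=\mathbb E[H(\Gamma)].\tag{4}
$$

In an optimal solution for $\bar F(\mathbf n)$, scale the flow into each $C$ by $\min\{1,\Gamma_C/n_C\}$. This shows that

$$
\mathbb E[\mathrm{OPT}]\ge(1-\delta)(1-b^{-1/2})W.\tag{5}
$$

The next lemma charges moderate changes in cluster capacities to the prices alone.

**Lemma 10.** *There are numbers $q_C,W_C\ge0$ with $\sum_Cn_Cq_C\le P+2\delta W/\eta$ and $\sum_CW_C\le2W$ such that, for all $a,a'\ge0$,*

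$$
H(a')-H(a)\le\sum_Cq_C(a'_C-a_C)^++\sum_CW_C\,\mathbf 1\{a_C<(1-\eta)n_C\}.
$$

*Proof.* Let $\beta=(1-\eta)\mathbf n$. Let $q_C$ be the right partial derivative of $H$ at $\beta$ in coordinate $C$. Let $W_C$ be the expected weight that $y(\beta\circ D)$ earns in $C$. Then $\sum_CW_C=H(\beta)\le2W$.

By monotonicity and diminishing returns,

$$
H(a')\le H(a\vee\beta)+\sum_Cq_C(a'_C-a_C)^+,
$$

$$
H(a\vee\beta)-H(a)\le H(\beta)-H(a\wedge\beta).
$$

Deleting from $y(\beta\circ D)$ all flow into clusters with $a_C<\beta_C$ bounds the last difference by the sum of their $W_C$. This proves the stated inequality.

Now raise the coordinates from $(1-2\eta)\mathbf n$ to $\beta$, one at a time. By diminishing returns, coordinate $C$ contributes at least $\eta n_Cq_C$. Using (4) and then weak duality,

$$
\eta\sum_Cn_Cq_C\le\bar F(\beta)-\bar F((1-2\eta)\mathbf n)+2\delta W\le\eta P+2\delta W.\qquad∎
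$$

We next bound the cost of concentrating each cluster's capacity on its available nodes. Given sets $S_C\subseteq C$, let $c(S,a)$ equal $a_C/|S_C|$ on $S_C$ and zero elsewhere.

**Lemma 11.** *Fix $x\in[0,1]$, integers $0\le k_C\le n_C$, and $a\ge0$. Suppose that $a_C=0$ unless $k_C\ge\max\{1,xn_C\}$. If the $S_C$ are independent uniform $k_C$-subsets of their clusters, then*

$$
\mathbb E[F(c(S,a))]\ge H(a)-2\delta\Big[(1-x)G+\big(\ell(x)+1/b\big)\sum_C\rho_Ca_C\Big].
$$

*Proof.* Realize $S_C$ as the $k_C$ nodes of $C$ with the largest $D_u$, and let $y=y(a\circ D)$. Clusters with $a_C=0$ carry no flow, so we ignore them.

Move all flow from $C\setminus S_C$ evenly onto $S_C$. The result is feasible for the capacities

$$
c'_u=a_C\big(D_u+D(C\setminus S_C)/k_C\big)\qquad(u\in S_C),
$$

with zero elsewhere. By symmetry, $\mathbb E[c'\mid S]=c(S,a)$. Concavity gives $\mathbb E[F(c(S,a))]\ge\mathbb E[F(c')]$.

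Each unit of type $v$ moved inside $C$ loses at most $2\delta\bar w_{Cv}\le2\delta(\rho_C+g_v)$. We bound the two parts separately, writing $n=n_C$ and $k=k_C$.

*Prices.* The flow moved inside $C$ is at most $a_CD(C\setminus S_C)$. The $k$ largest of $n$ unit exponentials have expected sum

$$
k\Big(1+\sum_{i=k+1}^n\frac1i\Big)\ge k+k\ln(n/k)-1.
$$

Since $D$ is independent of $\Gamma$, it follows that

$$
\mathbb E[D(C\setminus S_C)]\le\ell(k/n)+1/n\le\ell(x)+1/b.
$$

*Surplus.* Take distinct $u,u'\in C$. On the event $\{u\notin S_C,\ u'\in S_C\}$, swapping $D_u$ and $D_{u'}$ transfers capacity from $u'$ to $u$. The swap preserves the law of $D$, so Lemma 9(b) gives

$$
\mathbb E[y_{uv}\mathbf 1\{u\notin S_C,u'\in S_C\}]\le\mathbb E[y_{uv}\mathbf 1\{u\in S_C,u'\notin S_C\}].
$$

Summing over $u'$ yields $k\,\mathbb E[y_{uv}\mathbf 1\{u\notin S_C\}]\le(n-k)\,\mathbb E[y_{uv}\mathbf 1\{u\in S_C\}]$. Therefore

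$$
\mathbb E[y_{uv}\mathbf 1\{u\notin S_C\}]\le(1-k/n)\,\mathbb E[y_{uv}]\le(1-x)\,\mathbb E[y_{uv}].
$$

The expected amount of type $v$ that is moved is thus at most $(1-x)r_v$. Adding the two parts proves the lemma. ∎

### A.3 The dynamics of a cluster

Under either algorithm, the removal rates in a cluster depend only on the time and that cluster's available set, and they are symmetric in its nodes. The clusters therefore evolve independently, and each available set is uniform given its size.

Consider a cluster of size $n$ at time $t=1-s$. Let $k$ be its number of available nodes and $\lambda$ their total capacity. Both algorithms have $\lambda=0$ when $k=0$, and $\lambda\le n$ when $k\le ns$.

**Lemma 12.** *For each algorithm there are an absolute constant $K$ and a function $\zeta\ge0$ such that, for every $t\in(0,1)$,*

$$
\mathbb E(k-ns)^2\le Kn,\qquad \mathbb E(\lambda-n)^2\le\frac{Kn}s,\qquad \frac{\lambda-n}{\sqrt n}\Rightarrow\mathcal N(0,\zeta(t)^2)\ \text{ as }n\to\infty.
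$$

*The constant $\kappa=(2\pi)^{-1/2}\int_0^1(\zeta(t)-1)^+dt$ equals $\sqrt{\pi/32}$ for OSM and is less than $0.19$ for FSM.*

*Proof.* For OSM, $k\sim\mathrm{Bin}(n,s)$ and $\lambda=k/s$. The moment bounds follow, $\zeta(t)=\sqrt{t/(1-t)}$, and the integral is $\pi/4$.

For FSM, let $X(t)=k-n(1-t)$, and first consider times before $1-\tau$. We have $dX=(n-\lambda)\,dt-dM$, where $M$ is the compensated count of removals. Since $X(n-\lambda)\le0$ and $\lambda\le2n$,

$$
\frac{d}{dt}\mathbb E[X^2]=2\,\mathbb E[X(n-\lambda)]+\mathbb E[\lambda]\le2n.
$$

Thus $\mathbb E[X^2]\le2n$.

The remainder $R=\lambda-n-X/\sigma$ is $O(n)$, and it vanishes unless $|X|\ge\tau n$. Hence $\mathbb E|R|=O(1)$ and $|\lambda-n|\le|X|/\tau$. This proves the moment bounds in the first phase. Solving the equation for $X$ gives

$$
X(t)=-\int_0^t\exp\Big(-\int_z^t\frac{dz'}{\sigma(z')}\Big)\big(dM(z)+R(z)\,dz\big).
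$$

The martingale $M/\sqrt n$ has jumps of size $n^{-1/2}$, and its predictable variation $\int_0^t\lambda/n$ tends to $t$ in probability. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), it converges to Brownian motion. The integrand above is deterministic and smooth, so $X(t)/\sqrt n\Rightarrow\mathcal N(0,\nu(t))$, where

$$
\nu'=1-2\nu/\sigma,\qquad \nu(0)=0.
$$

The function $\sigma^2$ solves the same linear equation with a larger initial value. Hence $\nu\le\sigma^2$, and $\zeta=\sqrt\nu/\sigma\le1$ in this phase.

For $t\ge1-\tau$, condition on $k_0=k(1-\tau)$. Then $k\sim\mathrm{Bin}(k_0,s/\tau)$, and

$$
\lambda-n=\frac{X(t)}s=\frac{X(1-\tau)}\tau+\frac{k-k_0s/\tau}s.
$$

The last term has conditional mean zero and variance $(k_0/\tau)(1/s-1/\tau)$, which gives both moment bounds. Since $k_0/n\to\tau$ in probability, the conditional central limit theorem gives

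$$
\zeta(t)^2=\frac{\nu(1-\tau)}{\tau^2}+\frac1s-\frac1\tau.
$$

Thus $\zeta(t)\le\sigma(1)/\tau+s^{-1/2}$, and $\int_0^1(\zeta-1)^+\le\sigma(1)+2\sqrt\tau$.

Finally, $\sigma$ reaches $0.474$ at time

$$
\Big[-z-\tfrac12\ln(1-2z)\Big]_{z=0.01}^{0.474}>1.004.
$$

So $\sigma(1)<0.474$, and $\kappa<0.476/\sqrt{2\pi}<0.19$. ∎

### A.4 Proof of Theorems 3 and 5

We show that each algorithm has loss at most $(1+o(1))L_\kappa$, with $\kappa$ as in Lemma 12. The parameter $\eta$ stays fixed until the last step.

Fix $t=1-s\in(0,1)$ and put $x=(s-\eta)^+$. Independently for each cluster, draw a gamma variable $\xi_C$ of mean one and variance $(1-\zeta(t)^2)^+/n_C$. If this variance is zero, take $\xi_C=1$. Set

$$
a_C=\lambda_C\,\xi_C\,\mathbf 1\{k_C\ge xn_C\}.
$$

Since $\mathbb E[c(S,a)\mid S]\le c(t)$, concavity and monotonicity give $\mathbb E[F(c(t))]\ge\mathbb E[F(c(S,a))]$.

Apply Lemma 11 conditionally on all $k_C$ and $\xi_C$. Lemma 12 gives $\mathbb E[a_C]\le n_C(1+\sqrt{K/(bs)})$, so

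$$
\mathbb E[F(c(t))]\ge\mathbb E[H(a)]-2\delta\Big[(1-x)G+\big(\ell(x)+1/b\big)\big(1+\sqrt{K/(bs)}\big)P\Big].\tag{6}
$$

To compare $a$ with $\Gamma$, couple $\Gamma_C$ and $\lambda_C\xi_C$ by their quantiles, independently across clusters. We drop the subscript $C$. As $n\to\infty$,

$$
\frac{\Gamma-n}{\sqrt n}\Rightarrow\mathcal N(0,1),\qquad \frac{\lambda\xi-n}{\sqrt n}\Rightarrow\mathcal N\big(0,\max\{1,\zeta(t)^2\}\big).
$$

Both variables have second moment $O(1/s)$, uniformly in $n$. Their quantile functions therefore converge in $L^1$, and

$$
\frac{\mathbb E(\Gamma-\lambda\xi)^+}{\sqrt n}\longrightarrow\frac{(\zeta(t)-1)^+}{\sqrt{2\pi}}.
$$

The left-hand side is $O(s^{-1/2})$ for all $n$.

The event $k<xn$ has probability at most $K/(\eta^2n)$, and on it $\lambda\le n$. Replacing $\lambda\xi$ by $a$ thus increases the expected shortfall by at most $K/\eta^2$. Define

$$
\Delta_b(t)=\sup_{n\ge b}\frac{\mathbb E(\Gamma-a)^+}{\sqrt n}.
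$$

By dominated convergence, $\int_0^1\Delta_b(t)\,dt\to\kappa$ as $b\to\infty$.

Chebyshev's inequality also bounds $\Pr[a<(1-\eta)n]$, for all $n\ge b$, by

$$
e_b(t)=\min\{1,\ O(1/(\eta^2bs))\}.
$$

For fixed $\eta$, the integral of $e_b$ is $O(\log b/b)$.

Lemma 10 with $a'=\Gamma$, together with (4), now gives

$$
\mathbb E[H(a)]\ge\mathbb E[\mathrm{OPT}]-\frac{\Delta_b(t)}{\sqrt b}\Big(P+\frac{2\delta W}\eta\Big)-2e_b(t)W.\tag{7}
$$

Insert (6) and (7) into (2). We have $\int_0^1(1-x)\,ds\le1/2+\eta$ and $\int_0^1\ell(x)\,ds\le1/4+\eta$. By (3), $P+G\le W/(1-2\eta)$. Therefore

$$
\begin{aligned}
\mathbb E[\mathrm{OPT}]-\mathbb E[\mathsf{ALG}]
&\le\delta G+\Big(\frac\delta2+\frac\kappa{\sqrt b}\Big)P+2\eta\delta(P+G)+o(\delta+b^{-1/2})W\\
&\le\Big(\frac{1+2\eta}{1-2\eta}+o(1)\Big)L_\kappa(b,\delta)\,W.
\end{aligned}
$$

The error terms depend only on $b$, $\delta$ and $\eta$. Applying (5) and taking $\eta$ arbitrarily small proves both theorems. ∎

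### A.5 Finite horizons

*Proof of Theorem 4.* With $j\ge2$ rounds left, an available node survives the round with probability $1-1/j$. Two available nodes both survive with probability

$$
(1-q_u-q_{u'})\frac{(1-1/j)^2}{(1-q_u)(1-q_{u'})}\le(1-1/j)^2.
$$

Put $s=j/T$. With $j$ rounds left, each node is therefore available with probability $s$, and each pair with probability at most $s^2$. In a cluster of size $n$, the number $k$ of available nodes has mean $ns$ and variance at most $ns(1-s)$. Hence

$$
\mathbb E(ns-k)^+\le\tfrac12\sqrt{ns(1-s)}.
$$

For $s<1$, we build a solution of the current LP from an optimal solution for $F(\mathbf 1)$. Keep the flow into available nodes. From each unavailable node, move a fraction

$$
z=\min\Big\{1,\frac{k(1-s)}{s(n-k)}\Big\}
$$

of its flow evenly to the available nodes of its cluster, and delete the rest. Take $z=1$ if $k=n$. The success probabilities agree within the cluster, so every load is at most $1/s$. Moved flow keeps at least a $\theta$ fraction of its weight, and

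$$
1-z\le\frac{(ns-k)^+}{ns(1-s)}.
$$

In expectation, each node's contribution thus retains a fraction of at least

$$
s+\theta(1-s)-\frac{\theta}{2\sqrt{bs(1-s)}}.
$$

For $s=1$, nothing is lost.

Each round earns $1/T$ times the current LP value in expectation. The average of $s$ is at least $1/2$, and convexity gives

$$
\frac1T\sum_{j=1}^{T-1}\frac1{\sqrt{(j/T)(1-j/T)}}\le\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi.
$$

The ratio is therefore at least $(1+\theta)/2-\theta\pi/(2\sqrt b)$, which is the stated bound.

For the comparison, note that $\alpha(b)>0$ requires $b\ge2$. Writing $h=b^\epsilon$, we have

$$
1-\alpha(b)=\min_{h\ge1}\big(h/\sqrt b+e^{-h^2/3}\big).
$$

For $h\ge\pi/2$, this expression exceeds $\pi/(2\sqrt b)$. It also does for $1\le h<\pi/2$, because then $e^{-h^2/3}>0.43>(\pi/2-1)/\sqrt2$. So $\alpha(b)<1-\pi/(2\sqrt b)$, and $\theta\ge1-2\delta$ completes the proof. ∎

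*Proof of Remark 6.* We use the simulations of Feldman and Molina (2026, proof of Corollary 1.5).

Sample $N\sim\mathrm{Poisson}(T)$ arrival times. If $N\le T$, feed the algorithm the first $N$ real arrivals. Otherwise, place the real arrivals at a uniform $T$-subset of the positions and simulate the others.

Let $O_j$ be the expected optimum with $j$ arrivals. It is nondecreasing in $j$, and subsampling shows that $O_j/j$ is nonincreasing. The Poisson benchmark is therefore at least

$$
\mathbb E[\min\{1,N/T\}]\,O_T\ge\Big(1-\frac1{2\sqrt T}\Big)O_T.
$$

The reward forfeited on simulated arrivals is at most $\mathbb E[(1-T/N)^+O_N]\le O_T/(2\sqrt T)$. This proves the first claim.

Conversely, cut a Poisson instance into $T$ equal intervals. Keep the first arrival in each, using a zero-weight type for an empty interval. The resulting $T$-round instance is still $(b,\delta)$-clusterable, and any algorithm for it can be run on the Poisson instance. Its expected optimum tends to the Poisson one by bounded convergence. ∎

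### A.6 Proof of Theorem 7

**Part 1.** Let $d=1-\theta$. Take $n$ nodes, partitioned arbitrarily into clusters of size $b$. A common type has rate $n$ and weight $d$ at every node. For each node $u$, a rare type has rate $\epsilon$, weight $1/\epsilon$ at $u$, and weight $\theta/\epsilon$ elsewhere. Assumption 1 holds with representative weights $d$ and $1/((1+\delta)\epsilon)$.

In hindsight, give each node its own rare type if that type arrived, and fill the other nodes with common arrivals. This yields

$$
\frac{\mathbb E[\mathrm{OPT}]}n\ge\frac{1-e^{-\epsilon}}\epsilon+d\big(e^{-\epsilon}-n^{-1/2}\big).
$$

For an online algorithm, let $z(t)$ be the expected fraction of nodes matched by time $t$. The rare types earn at rate at most $n(1-d\,z(t))$, and the common type earns at most $d\,n\,z(1)$ in total. Since $z$ is $(1+\epsilon)$-Lipschitz, $\int_0^1z\ge z(1)^2/(2+2\epsilon)$. Hence

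$$
\frac{\mathbb E[\mathsf{ALG}]}n\le1+d\Big(z(1)-\frac{z(1)^2}{2+2\epsilon}\Big)\le1+d-\frac d{2+2\epsilon}.
$$

Letting $n\to\infty$ and $\epsilon\to0$ bounds the ratio by $(1+d/2)/(1+d)=1-\delta/(1+3\delta)$.

**Part 2.** Take $m$ clusters of size $b$, with $m$ sufficiently large in terms of $b$. Set

$$
h=1.6,\qquad \gamma=\frac{2h}{\sqrt b},\qquad \Lambda=\frac b{1-e^{-\gamma}},\qquad \mu=\gamma\Lambda=b+h\sqrt b+O(1).
$$

Arrivals have total rate $m\Lambda$. Each is *adjacent* to each cluster independently with probability $1-e^{-\gamma/m}$. In each adjacent cluster, it independently draws $J$ uniform nodes with replacement, where $\Pr[J=j]=1/(j(j-1))$ for $j\ge2$. We call these nodes *preferred*.

The weight is $1+\delta$ at preferred nodes, $1-\delta$ at other nodes of adjacent clusters, and zero elsewhere. There are finitely many types, and Assumption 1 holds.

Arrivals adjacent to at least one of $pm$ given clusters have rate $mf(p)$, where

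$$
f(p)=\Lambda(1-e^{-\gamma p})=bp+h\sqrt b\,p(1-p)+O(1)
$$

uniformly in $p$. A preferred set meets a given $p$-fraction of its cluster with probability

$$
\chi(p)=\sum_{j\ge2}\frac{1-(1-p)^j}{j(j-1)}=p-p\ln p.
$$

Both functions are increasing and concave, with $f(1)=b$ and $\int_0^1\chi=3/4$. Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

*The online value.* We may assume that the algorithm never uses a zero-weight edge. Let $N_C(t)$ count its matches in $C$ by time $t$, and define

$$
Q_j(t)=\frac1m\sum_C\mathbb E\,(j-N_C(t))^+\qquad(0\le j\le b).
$$

The expected fraction of clusters with $N_C<j$ is $Q_j-Q_{j-1}$. Only an arrival adjacent to such a cluster can decrease $Q_j$. By Jensen's inequality, $Q_j'\ge-f(Q_j-Q_{j-1})$ almost everywhere.

The substitution $Y_j=e^{\gamma Q_j}$ makes this linear:

$$
Y_j'\ge\mu(Y_{j-1}-Y_j),\qquad Y_0=1,\qquad Y_j(0)=e^{\gamma j}.
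$$

The functions $\mathbb E\exp\big(\gamma(j-\mathrm{Poisson}(\mu t))^+\big)$ solve this system with equality. By induction on $j$, they are lower bounds on the $Y_j$. The central limit theorem and Fatou's lemma give, for a standard normal $\mathcal N$,

$$
\liminf_{b\to\infty}Y_b(1)\ge\mathbb E\,e^{2h(\mathcal N-h)^+}=2\Phi(h).
$$

Since $\ln(2\Phi(h))/(2h)>0.1989$, the expected unmatched fraction $z=Q_b(1)/b$ is at least $0.1989/\sqrt b$ for large $b$.

Next we count preferred matches. Each cluster sees adjacent arrivals at rate at most $\mu$. The expected free fraction at time $t$ is $Q_b(t)/b\le z+1-t$. By concavity, the expected number of preferred matches is at most

$$
m\mu\int_0^1\chi(\min\{1,z+1-t\})\,dt\le m\mu\,(3/4+z).
$$

Every match earns $1-\delta$, and a preferred match earns $2\delta$ more. Therefore

$$
\begin{aligned}
\frac{\mathbb E[\mathsf{ALG}]}{mb}&\le(1-\delta)(1-z)+2\delta\,\frac\mu b\Big(\frac34+z\Big)\\
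&\le1+\frac\delta2-\frac{0.1989}{\sqrt b}+o(\delta+b^{-1/2}).
\end{aligned}\tag{8}
$$

*The hindsight value.* We bound $F(Z)$ and apply Theorem 2. Call a type *private* if it is adjacent to exactly one cluster. The private types of a cluster have total rate $r^*=b(1-o(1))$.

In each cluster, first route a maximum flow from its private types along preferred edges. By max-flow min-cut, its value is

$$
B_C=\Gamma_C-\max_{A\subseteq C}\big[Z(A)-r^*\chi(|A|/b)\big].
$$

View these flows in the network from types to adjacent clusters, with cluster capacities $\Gamma_C$. Augment along simple paths to a maximum flow, whose value is

$$
B=\sum_C\Gamma_C-\max_{\mathcal A}\big[\Gamma(\mathcal A)-mf(|\mathcal A|/m)\big],
$$

where $\mathcal A$ ranges over sets of clusters. A simple augmenting path cannot reduce the flow of a private type, since that type has only one neighboring cluster. All additional flow fits into the unused node capacities. Thus

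$$
F(Z)\ge(1-\delta)B+2\delta\sum_CB_C.\tag{9}
$$

Both maxima are attained by choosing the largest capacities. To evaluate them, write $I_X(p)=\int_{1-p}^1F_X^{-1}$, where $F_X^{-1}$ is the quantile function of an integrable variable $X$. The quantile function of an i.i.d. sample converges to $F_X^{-1}$ in expected $L^1$ distance. Hence the sum of the top $p$-fraction of the sample, divided by the sample size, converges to $I_X(p)$, with the expected supremum of the error over $p$ tending to zero.

For a unit exponential, $I_X=\chi$. This gives $\mathbb E[B_C]=b(1-o(1))$.

For the gamma variables, the central limit theorem and bounded variance give

$$
I_{\Gamma_C}(p)=bp+\sqrt b\,\big(\varphi(\Phi^{-1}(p))+o(1)\big)
$$

uniformly in $p$. For sufficiently large $m$, it follows that

$$
\frac{\mathbb E[B]}m\ge b-\sqrt b\,\Big(\max_x\psi(x)+o(1)\Big),\qquad \psi(x)=\varphi(x)-h\Phi(x)(1-\Phi(x)).
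$$

The function $\psi$ is even, and $\psi'(x)=\varphi(x)[h(2\Phi(x)-1)-x]$. On $x\ge0$, the bracket is concave and vanishes at zero. It is positive at $1.27$ and negative at $1.29$, so the maximum of $\psi$ is attained between these points. On that interval $|\psi'|<0.002$, and $\psi(1.28)<0.03151$. Thus $\max\psi<0.0316$, and (9) gives

$$
\frac{\mathbb E[\mathrm{OPT}]}{mb}\ge1+\delta-\frac{0.0316}{\sqrt b}-o(\delta+b^{-1/2}).\tag{10}
$$

Dividing (8) by (10), and using $0.1989-0.0316>0.167$, completes the proof. ∎
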